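# Aggregation-based multigrid with nearly linear cost for third-order upwind discretizations in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discretizations of three-dimensional convection-diffusion equations whose numerical dissipation is a fourth difference, such as third-order upwind schemes. The matrices are not M-matrices and, for small viscosity, are far from symmetric. We describe an aggregation-based multigrid cycle with one smoothing step and averaged coarse grid iterations. Its convergence is bounded in norm, over any number of levels, for every nonsingular matrix with nonnegative definite symmetric part. We deduce that a bounded, locally coupled system of $n$ equations on a quasi-uniform three-dimensional grid can be solved in $O(n\log n)$ operations per digit, provided that its inverse is bounded from a discrete $H^{-2}$ to a discrete $H^2$. We verify this condition, uniformly over all viscosities $\nu\ge0$ and all bounded flows, for two families of schemes written in skew-symmetric form: third-order differences with dissipation coefficients bounded below, and linear finite elements with a uniform gradient jump penalty, the Oseen equations included. For the degenerate upwind coefficients $|v_k|+h$ we obtain $O(n\log^3n)$ operations per digit, for any fixed $C^1$ flow whose components vanish transversally. Operation counts refer to exact arithmetic.

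**Key words.** multigrid, aggregation, convection-diffusion, recirculating flow, higher order upwinding, Oseen equations

## 1. Introduction

We are concerned with the cost of solving the sparse $n\times n$ systems

$$Au=b \tag{1.1}$$

obtained by discretizing, in a bounded three-dimensional domain, the problem

$$-\nu\Delta u+\mathbf v\cdot\nabla u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{1.2}$$

The flow $\mathbf v$ is divergence-free and may recirculate, the viscosity $\nu$ may be arbitrarily small, and there is no reaction term.

First-order upwind differences lead to M-matrices. When the row and column sums are nonnegative, Notay [15] showed that the eigenvalues of a two-grid aggregation method are controlled by the symmetric part of $A$, however the flow varies. He later obtained two-grid bounds on the field of values [16]. Systems of this type can also be solved in nearly linear time by randomized factorization [7]. All of these results for convection-diffusion rest on a sign pattern that is bought with an artificial viscosity of the order of the mesh size $h$. On closed streamlines the solution is determined by the small diffusive terms, and first-order schemes can then be wrong at leading order [2].

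More accurate schemes replace this viscosity by a fourth derivative with a coefficient of order $h^3$. Their matrices have offdiagonal entries of both signs and are not diagonally dominant. On smooth vectors the skew-symmetric part can exceed the symmetric part by a factor of order $h^{-3}$. Moreover, the same scheme on a grid of size $2h$ has eight times too much dissipation, so that errors that are constant along streamlines are poorly corrected.

This weakness of the coarse grid correction is well known [3]. Multigrid methods for higher order upwinding have been assessed by Fourier analysis and experiments; see, e.g., [18]. Rigorous bounds uniform in $\nu$ exist for model flows [17]. General norm estimates for nonsymmetric multilevel cycles are given in [11] and, recently, in [13]. They rest on assumptions that, as far as we know, have not been verified for the present problems. We are not aware of any nearly linear cost bound for these problems that is uniform in $\nu$ and allows general recirculating flows. Nested dissection [9] needs $O(n^2)$ operations in three dimensions.

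In this work we prove such bounds. The central result, Theorem 4.3, assumes that $A$ is bounded, couples only nearby unknowns of a quasi-uniform three-dimensional grid, and is stable in the norm associated with fourth-difference dissipation. It states that $O(n\log n)$ operations then suffice to halve the error. No sign condition, symmetry, or smoothness of the coefficients is required. Together with a variant that uses anisotropic aggregates, it gives the following costs, all uniform in $\nu\ge0$.

| Discretization (section 2) | Flows | Cost per digit |
|---|---|---|
| Third-order differences, dissipation coefficients bounded below | all bounded flows | $O(n\log n)$ |
| Linear elements with a uniform gradient jump penalty | all bounded flows | $O(n\log n)$ |
| The same elements for the Oseen equations | all bounded flows | $O(n\log n)$ |
| Third-order differences, dissipation coefficients $\lvert v_k\rvert+h$ | a fixed $C^1$ flow in general position | $O(n\log^3n)$ |

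As in [15], the aggregates are judged by an approximation property relative to the dissipation, and the streamlines need not be known. A contraction inequality that [15, Lemma 3.1] derives from the sign pattern is again essential. Here it may fail on the fine grid. It is created by the first coarsening and improves by a factor of two at each further one.

The components of the method have precedents.

- The prolongations are the tentative prolongations of smoothed aggregation [22]. Only the restriction is smoothed.
- The coarse matrices amount to squaring a contraction and compressing the result, as in diffusion wavelets [8], square-and-stretch multigrid [21], and the solver of Peng and Spielman [19].
- The coarse grid iteration is the hybrid proximal extragradient method [20], averaged as in [12, 14], with a BPX operator [1] as metric. Such iterations are nested at two different frequencies in [10].

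Our contribution is to show that these components preserve one inequality from level to level without any loss. This matters because fourth differences in three dimensions are a borderline case. Our bound requires eight coarse grid visits, and coarsening saves a factor of eight, so any constant lost per level would become a power of $n$.

The following restrictions apply. We obtain no nearly linear bound in two dimensions or for dissipation of order higher than four. The convective term is taken in skew-symmetric form. Rounding errors are not analyzed. The constants are not small, and we report no numerical experiments.

Section 2 presents the discretizations, and section 3 the cycle and its algebraic analysis. The aggregation and the general cost bound are given in section 4 and applied in section 5. Conclusions follow in section 6, and two technical lemmas are proved in Appendix A.

## 2. Discretization of convection-diffusion equations

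We take $\Omega\subset(0,1)^3$ and scale (1.2) so that $|v_k|\le1$ for $k=1,2,3$. The Euclidean norm is $\|\cdot\|$. We write $a\lesssim b$ for $a\le Cb$ with $C$ independent of $h$ and $\nu$, and also of $\mathbf v$ except in section 5.2.

**2.1. Finite differences.** Let $h=1/N$ with $N=2^L$, and identify the gridpoints with points of $\mathbb Z^3$. The unknowns are the values at the gridpoints in $\Omega$. All other values are prescribed, so that vectors are extended by zero. In direction $k$, let $\Delta_k$ have the stencil $[1,-2,1]$ and $D_k$ the stencil $\frac1{12}[1,-8,0,8,-1]$. Let $V_k=\operatorname{diag}(v_k)$. Given coefficients $0\le\alpha_k(x)\le2$, let $A$ be the restriction to the unknowns of

$$\frac1{13(1+\nu/h)}\sum_{k=1}^3\Big(\tfrac12(V_kD_k+D_kV_k)+\tfrac1{12}\Delta_k\operatorname{diag}(\alpha_k)\Delta_k-\tfrac\nu h\Delta_k\Big). \tag{2.1}$$

For constant $v_k=\alpha_k>0$, the first two terms give the third-order upwind stencil $\frac{v_k}6[1,-6,3,2,0]$. We consider two choices:

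(a) $\alpha_k\ge\eta$ for a fixed $\eta>0$, as in Lax–Friedrichs splitting;

(b) $\alpha_k=|v_k|+h$, which is upwinding in each direction, with a floor that contributes only a fourth-order error.

Since $\|D_k\|\le\frac32$ and $\|\Delta_k\|\le4$, we have $\|A\|\le1$. The first term of (2.1) is skew-symmetric, and $-\Delta_k\ge\frac14\Delta_k^2$. Hence, for all $\nu\ge0$,

$$u^TAu\ \ge\ \frac1{156}\sum_k\sum_x\alpha_k(x)\,(\Delta_ku)(x)^2 . \tag{2.2}$$

**2.2. Finite elements.** Let $\Omega$ be a connected Lipschitz polyhedron with a shape regular, quasi-uniform tetrahedral mesh of size $h$. We use continuous piecewise linear functions. Fix $\eta>0$ and set

$$j(u,w)=h^2\sum_F\int_F[\nabla u]\cdot[\nabla w],$$

$$a(u,w)=\nu(\nabla u,\nabla w)+\tfrac12(\mathbf v\cdot\nabla u,w)-\tfrac12(u,\mathbf v\cdot\nabla w)+\eta\,j(u,w),$$

where $F$ runs over the interior faces and $[\cdot]$ is the jump. On functions that vanish on $\partial\Omega$, the form $a$ defines a continuous interior penalty method [6] for (1.2). For the Oseen equations we take the equal order method with the form

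$$a(\mathbf u,\mathbf w)+(\nabla p,\mathbf w)-(\mathbf u,\nabla q)+\eta\,\theta^{-1}j(p,q),\qquad\theta=1+\nu/h. \tag{2.3}$$

This is the variant of [5] with the full gradient jump, a uniform penalty, and strongly imposed velocity boundary values.

We measure lengths in units of $h$, replace $p,q$ by $\theta p,\theta q$, and divide the forms by $\theta h^2$. The matrix entries are then bounded, and a further constant factor gives $\|A\|\le1$. Let $J(u)=\sum_F\int_F|[\nabla u]|^2$ in the new units. An inverse inequality gives $J(u)\lesssim\|\nabla u\|_{L^2}^2$. Hence, for (1.2),

$$u^TAu\gtrsim J(u). \tag{2.4}$$

In the Oseen case we add $p(z)q(z)$ to the scaled form, for one vertex $z$. For compatible data this only selects the solution with $p(z)=0$, as one sees by testing with $q=1$. With $u=(\mathbf u,p)$,

$$u^TAu\gtrsim J(\mathbf u)+J(p)+p(z)^2 . \tag{2.5}$$

## 3. Multilevel analysis

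**3.1. General setting.** Call $A$ *accretive* if $u^TAu\ge0$ for all $u$. In this section $A$ is any real accretive matrix with $\|A\|\le1$. The prolongations $P_1,\dots,P_L$ are any matrices with orthonormal columns, $P_l$ mapping level $l$ to level $l-1$. Level $0$ is the finest. Set

$$\omega_0=1,\qquad\omega_l=2^{\,l-2}\quad(l\ge1),$$

$$A_0=A,\qquad A_{l+1}=P_{l+1}^T(I-\omega_lA_l)A_lP_{l+1}. \tag{3.1}$$

Given an integer cycle index $\gamma\ge1$, define also

$$W_L=\omega_LI,\qquad W_l=\omega_lI+\gamma P_{l+1}W_{l+1}P_{l+1}^T. \tag{3.2}$$

The matrices $W_l$ are applied recursively and never formed. The method consists of two procedures that call each other.

**Algorithm 3.1** (cycle, $y=\mathrm{MG}_l(b)$).

1. If $l=L$, return $y=\omega_Lb$.
2. Restrict: $b_c=P_{l+1}^T(b-\omega_lA_lb)$.
3. Iterate on the coarse grid: $y_c=\mathrm{AV}_{l+1}(b_c,\gamma)$.
4. Prolongate and smooth: $y=P_{l+1}y_c+\omega_l(b-A_lP_{l+1}y_c)$.

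**Algorithm 3.2** (averaged iteration, $y=\mathrm{AV}_l(b,m)$).

1. Set $z_0=0$.
2. For $j=1,\dots,m$, compute
$$y_j=z_{j-1}+\mathrm{MG}_l(b-A_lz_{j-1}),\qquad z_j=z_{j-1}+W_l(b-A_ly_j).$$
3. Return $y=(y_1+\dots+y_m)/m$.

To solve (1.1), one repeats the *outer step* $y\leftarrow y+\mathrm{AV}_0(b-Ay,m)$.

**3.2. Preliminary results.** We begin with the properties of the coarse grid matrices.

**Lemma 3.1.** *Every $A_l$ is accretive and satisfies $\omega_l\|A_l\|\le1$. For $l\ge1$,*

$$u^TA_lu\ge\omega_l\|A_lu\|^2\quad\text{for all }u. \tag{3.3}$$

*Proof.* The first two claims hold for $l=0$ by assumption, and follow from (3.3) for $l\ge1$. If a matrix $B$ satisfies $u^TBu\ge\omega\|Bu\|^2$ for all $u$, then so does $P^TBP$ whenever $\|P\|\le1$. It is therefore enough to prove this inequality for $B=A_l-\omega_lA_l^2$ and $\omega=\omega_{l+1}$.

Let $l=0$. Put $w=u-Au$ and $t=Bu=Aw$. Then

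$$2u^Tt=2w^TAw+2(Au)^Tt\ \ge\ 2(Au)^Tt=\|t\|^2+\|Au\|^2-\|A^2u\|^2\ \ge\ \|t\|^2,$$

where we used $Au-t=A^2u$ and $\|A\|\le1$. This is the claim with $\omega_1=\frac12$.

Let $l\ge1$. Expanding the square shows that (3.3) is equivalent to $\|I-2\omega_lA_l\|\le1$. Since

$$I-2\omega_{l+1}B=(I-2\omega_lA_l)^2,$$

the claim follows by induction. ∎

The quantity carried through the levels is not a convergence factor but the following inequality. Let $W$ be symmetric positive definite and $\|r\|_W^2=r^TWr$. A map $b\mapsto y$ is called *$W$-passive* for $A_l$ if, for all $b$,

$$2\,r^Ty\ge\|r\|_W^2,\qquad\text{where }r=b-A_ly. \tag{3.4}$$

**Lemma 3.2.** *If $\mathrm{MG}_l$ is $W_l$-passive for $A_l$, then $\mathrm{AV}_l(\cdot,m)$ is $mW_l$-passive for $A_l$.*

*Proof.* Let $r_j=b-A_ly_j$ and $g_j=r_1+\dots+r_j$, with $g_0=0$, so that $z_j=W_lg_j$. Apply (3.4) to the right-hand side $b-A_lz_{j-1}$. This gives $2r_j^T(y_j-z_{j-1})\ge\|r_j\|_{W_l}^2$, that is,

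$$2r_j^Ty_j\ge\|g_j\|_{W_l}^2-\|g_{j-1}\|_{W_l}^2 .$$

The average $y$ has residual $r=g_m/m$. The function $y\mapsto(b-A_ly)^Ty$ is concave because $A_l$ is accretive. Therefore

$$2r^Ty\ge\frac1m\sum_j2r_j^Ty_j\ge\frac1m\|g_m\|_{W_l}^2=m\|r\|_{W_l}^2 .\qquad∎$$

**Lemma 3.3.** *For every $l$, the cycle $\mathrm{MG}_l$ is $W_l$-passive for $A_l$.*

*Proof.* If $r=(I-\omega_lA_l)f$, then Lemma 3.1 gives

$$2r^T(\omega_lf)-\omega_l\|r\|^2=\omega_l\big(\|f\|^2-\omega_l^2\|A_lf\|^2\big)\ge0. \tag{3.5}$$

With $f=b$, this proves the case $l=L$.

For $l<L$, write $P=P_{l+1}$ and $f=b-A_lPy_c$. Then $y=Py_c+\omega_lf$, and its residual is $r=(I-\omega_lA_l)f$. By (3.1),

$$P^Tr=b_c-A_{l+1}y_c .$$

Thus $P^Tr$ is exactly the residual left by the coarse grid iteration. By induction and Lemma 3.2,

$$2r^TPy_c\ge\gamma\|P^Tr\|_{W_{l+1}}^2 .$$

Adding (3.5) and using (3.2) gives the result. ∎

**3.3. Analysis.** Let $\Pi_l$ be the orthogonal projector onto the range of $P_1\cdots P_l$, with $\Pi_0=I$ and $\Pi_{L+1}=0$. The differences $\Pi_l-\Pi_{l+1}$ are mutually orthogonal projectors with sum $I$. Define

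$$H=\sum_{l=0}^L(2\gamma)^{-l}(\Pi_l-\Pi_{l+1}).$$

Then $(2\gamma)^{-L}I\le H\le I$, and

$$\|u\|_H^2\le\sum_{l=0}^L(2\gamma)^{-l}\,\|(I-\Pi_{l+1})u\|^2 . \tag{3.6}$$

**Theorem 3.4.** *Let $A$ be accretive with $\|A\|\le1$, let $Au=b$, and let $e=u-\mathrm{AV}_0(b,m)$. Then*

$$\|Ae\|_{H^{-1}}\le\frac8m\|u\|_H,\qquad e^TAe\le\frac2m\|u\|_H^2 . \tag{3.7}$$

*Consequently:*

(1) *If $A$ is nonsingular and $m\ge16\|H^{1/2}A^{-1}H^{1/2}\|$, each outer step at least halves the $H$-norm of the error.*

(2) *If $\|w\|_H^2\le\kappa_S\,w^TAw$ for all $w$ and $m\ge8\kappa_S$, each outer step at least halves the energy norm $(e^TAe)^{1/2}$ of the error.*

*Proof.* By (3.2) and $\omega_l\ge2^{l-2}$,

$$W_0=\sum_l\gamma^l\omega_l\Pi_l\ \ge\ \tfrac14\sum_l(2\gamma)^l(\Pi_l-\Pi_{l+1})=\tfrac14H^{-1}.$$

Let $r=Ae$. Lemmas 3.2 and 3.3 give $2r^T(u-e)\ge\frac m4\|r\|_{H^{-1}}^2$. Hence

$$\tfrac m4\|r\|_{H^{-1}}^2+2e^TAe\le2\|r\|_{H^{-1}}\|u\|_H .$$

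Dropping $2e^TAe$ gives the first bound in (3.7). Maximizing $2t\|u\|_H-\frac m4t^2$ over $t$ gives the second. Statements (1) and (2) follow by applying (3.7) to the residual equation. ∎

In view of (3.6), the constant $\kappa_S$ is a multilevel counterpart of the two-grid quantity in [15, (3.9)]. It involves only the symmetric part of $A$. The squared approximation error of the coarse spaces may grow by a factor $2\gamma$ per level. The factor $\gamma$ comes from the averaging, and the factor $2$ from Lemma 3.1. Fourth-difference dissipation produces a growth of $16$, so from now on $\gamma=8$.

## 4. Aggregation algorithm and cost

We say that $A$ is *local* if, for some $N=2^L$ and constants $s,\rho,c_0$, the following holds.

- Each unknown $i$ has a position $x_i\in[0,N)^3$ and one of $s$ types (for instance, velocity components and pressure).
- Each cell of the unit lattice contains at most $c_0$ unknowns, and $N^3\le c_0n$.
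- One has $a_{ij}=0$ unless the indices of the cells containing $x_i$ and $x_j$ differ by at most the integer $\rho$ in each direction.

All matrices of section 2 are local, with $N$ of order $1/h$. Constants below may depend on $s,\rho,c_0$.

The aggregates of level $l$ are the half-open dyadic cubes $G$ of side $2^l$. Each carries a space $\mathcal V(G)$ of vectors supported on its unknowns, given by $d(G)$ generators. At level $0$ the generators are the unit vectors. At higher levels we require that each generator of $G$, restricted to any of the eight children of $G$, be a known combination of that child's generators. Unless stated otherwise we use the *quadratic choice*: for $l\ge1$, the generators are the ten monomials of degree at most two, sampled on the unknowns of each type.

**Algorithm 4.1** (setup). For $l=1,\dots,L$:

1. For each cube $G$ of level $l$, express its generators in the orthonormal bases of its children.
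2. Orthonormalize them, discarding dependent ones. The result is the diagonal block of $P_l$ associated with $G$.
3. Form $A_l$ by (3.1).

The range of $\Pi_l$ is then the sum of the spaces $\mathcal V(G)$ of level $l$.

**Lemma 4.1.** *Let $A$ be local. The setup costs $O(\sum_Gd(G)^3)$ operations, the sum being over all levels. An outer step costs*

$$O\Big(m\sum_{l=0}^L8^l\sum_{G\text{ of level }l}d(G)^2\Big) \tag{4.1}$$

*operations. For the quadratic choice these bounds are $O(n)$ and $O(mn\log n)$.*

*Proof.* Suppose that $A_l$ couples only cubes whose indices differ by at most $\rho$ in each direction. Then $A_l^2$ couples indices that differ by at most $2\rho$, and the indices of their parents differ by at most $\rho$. So the block stencil does not grow from level to level.

It follows that $A_l$ has $O(\sum d(G)^2)$ entries, the sum being over level $l$. The same holds for $P_l$ with the sum over levels $l-1$ and $l$. Each cube takes part in a bounded number of block products and orthonormalizations, which gives the setup bound.

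An outer step visits level $l$ exactly $m8^l$ times. Each visit needs a bounded number of products with $A_l$, $P_{l+1}$, $P_{l+1}^T$ and $W_l$. A product with $W_l$ passes once through each level $j\ge l$. Since $\sum_{l\le j}8^l\lesssim8^j$, we obtain (4.1). For the quadratic choice $d(G)$ is bounded, and level $l$ has $8^{-l}N^3$ cubes. ∎

For a single type, define the discrete Sobolev norm

$$\|u\|_{(2)}^2=\inf_{U\in H^2(\mathbb R^3)}\Big(\sum_i|u_i-U(x_i)|^2+|U|_{H^2}^2+N^{-4}\|U\|_{L^2}^2\Big).$$

For several types, add the squared norms. Let $\|f\|_{(-2)}=\sup_uf^Tu/\|u\|_{(2)}$ be the dual norm.

**Lemma 4.2.** *For the quadratic choice, $\|u\|_H\lesssim\|u\|_{(2)}$, and hence $\|f\|_{(-2)}\lesssim\|f\|_{H^{-1}}$.*

*Proof.* We may consider a single type. As $H\le I$, it suffices to bound $\|w\|_H$ for the vector $w_i=U(x_i)$. The Sobolev inequality on unit cells gives, for each aggregate $G$ and each $\phi\in H^2(G)$,

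$$\sum_{x_i\in G}\phi(x_i)^2\lesssim\|\phi\|_{L^2(G)}^2+|\phi|_{H^2(G)}^2 . \tag{4.2}$$

Let $R=2^l$ with $1\le l\le L$. Write $U=U'+U''$, where $U'$ contains the Fourier modes $|\xi|\le1/R$. By the Bramble–Hilbert lemma [4], on each cube $G$ of level $l$ there is a quadratic polynomial $q$ with

$$\|U'-q\|_{L^2(G)}+R^2|U'-q|_{H^2(G)}\lesssim R^3|U'|_{H^3(G)}.$$

Apply (4.2) to $U-q$ and sum over the cubes:

$$\|(I-\Pi_l)w\|^2\lesssim\int\big(\min\{1,(R|\xi|)^6\}+|\xi|^4\big)\,|\widehat U(\xi)|^2\,d\xi .$$

Over dyadic $R\ge1$ we have $\sum R^{-4}\min\{1,(R|\xi|)^6\}\lesssim|\xi|^4$ and $\sum R^{-4}\lesssim1$. So the terms $l<L$ of (3.6) add up to at most a constant times $|U|_{H^2}^2$. The last term is $N^{-4}\|w\|^2$, which is bounded by (4.2). The second inequality of the lemma follows by duality. ∎

**Theorem 4.3.** *Let $A$ be a real local matrix with $\|A\|\le1$, and suppose that, for a given $K\ge1$,*

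$$\|u\|_{(2)}\le K\|Au\|_{(-2)}\quad\text{for all }u. \tag{4.3}$$

*Then, after a setup of $O(n)$ operations, one can compute for any $b$ and $0<\varepsilon\le\frac12$ a vector $y$ with*

$$\|A^{-1}b-y\|_{(2)}\le\varepsilon\|A^{-1}b\|_{(2)}$$

*in $O(K\,n\log n\,\log(1/\varepsilon))$ operations and $O(n)$ storage.*

*Proof.* Suppose first that $A$ is accretive. By (4.3), Lemma 4.2 and (3.7),

$$\|e\|_{(2)}\le K\|Ae\|_{(-2)}\lesssim K\|Ae\|_{H^{-1}}\le\frac{8K}m\|u\|_H\lesssim\frac Km\|u\|_{(2)} .$$

With $m$ a sufficiently large constant multiple of $K$, each outer step halves the error. Lemma 4.1 gives the cost. Besides the matrices, only a bounded number of vectors per level is stored.

If $A$ is not accretive, consider instead

$$\begin{pmatrix}0&-A^T\\A&0\end{pmatrix}\begin{pmatrix}u\\w\end{pmatrix}=\begin{pmatrix}0\\b\end{pmatrix}.$$

This matrix is skew-symmetric, hence accretive. It has norm at most one and is local with $2s$ types. It satisfies (4.3), because $A^{-1}$ and $A^{-T}$ have the same norm from $\|\cdot\|_{(-2)}$ to $\|\cdot\|_{(2)}$. The solution is $(A^{-1}b,0)$, and the first case applies. ∎

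Since $N^{-2}\|u\|\le\|u\|_H\lesssim\|u\|_{(2)}\le\|u\|$, the same result holds in the Euclidean norm with $\log(n/\varepsilon)$ in place of $\log(1/\varepsilon)$.

## 5. Applications

**5.1. Uniform dissipation and arbitrary flows.** We first relate the jump penalty to the norm of section 4. For a finite element function on the scaled mesh, let

$$\|u\|_*^2=\|u\|_{(2)}^2+N^{-2}\|\nabla u\|_{L^2}^2+N^{-4}\|u\|_{L^2}^2 .$$

**Lemma 5.1.** *If $u$ vanishes on the boundary, then $\|u\|_*^2\lesssim J(u)$. For any finite element function $p$ and any vertex $z$, there is an affine function $\ell$ with*

$$\|p-\ell\|_*^2+|p(z)-\ell(z)|^2\lesssim J(p).$$

The proof is given in Appendix A.

**Theorem 5.2.** *Let $A$ be the finite difference matrix (2.1) with choice* (a), *or either finite element matrix of section 2.2. For $h$ below a threshold that depends only on $\Omega$ and the mesh regularity, (4.3) holds with $K$ independent of $h$, of $\nu\ge0$, and of the flow with $|v_k|\le1$. Hence (1.1) is solved to relative accuracy $\varepsilon$ in the norm $\|\cdot\|_{(2)}$ in $O(n\log n\,\log(1/\varepsilon))$ operations.*

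*Proof.* Since $u^TAu\le\|u\|_{(2)}\|Au\|_{(-2)}$, it suffices to show that

$$\|u\|_{(2)}^2\lesssim u^TAu+\|Au\|_{(-2)}^2 . \tag{5.1}$$

For finite differences, let $U$ be the interpolant of the zero extension of $u$ whose Fourier transform is supported in $[-\pi,\pi]^3$. By Plancherel's theorem, $\|U\|_{L^2}=\|u\|$ and $|U|_{H^2}^2\lesssim\sum_k\|\Delta_ku\|^2$. Summing twice along grid lines gives $\|u\|\lesssim N^2\|\Delta_1u\|$. Thus (2.2) yields $\|u\|_{(2)}^2\lesssim\eta^{-1}u^TAu$.

For the finite element discretization of (1.2), inequality (5.1) follows from (2.4) and Lemma 5.1.

For the Oseen equations, let $u=(\mathbf u,p)$ and $E=(u^TAu)^{1/2}$. By (2.5) and Lemma 5.1,

$$\|\mathbf u\|_*+\|p-\ell\|_*+|\ell(z)|\lesssim E. \tag{5.2}$$

Let $\mathbf g=\nabla\ell$. Multiplying $\ell$ by a smooth cutoff at scale $N$ shows that

$$\|\ell\|_{(2)}\lesssim N^{-1/2}|\ell(z)|+N^{1/2}|\mathbf g|.$$

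It remains to bound $\mathbf g$, which the penalty does not see. Let $\varphi$ be the nodal interpolant of a fixed smooth nonnegative bump supported in $\Omega$. In scaled units and for small $h$,

$$\int\varphi\gtrsim N^3,\qquad\|\varphi\|_{L^2}\lesssim N^{3/2},\qquad\|\nabla\varphi\|_{L^2}\lesssim N^{1/2},\qquad\|\varphi\|_{(2)}\lesssim N^{-1/2}.$$

Test the scaled form (2.3) with $\mathbf w=\varphi\mathbf g$ and $q=0$. Its value is $O(N^{-1/2}|\mathbf g|\,\|Au\|_{(-2)})$. It contains the term $(\nabla\ell,\mathbf w)\gtrsim N^3|\mathbf g|^2$. Up to a constant, the other terms are bounded by

$$\big(\|\nabla(p-\ell)\|_{L^2}+\|\nabla\mathbf u\|_{L^2}\big)\|\mathbf w\|_{L^2}+\big(\|\mathbf u\|_{L^2}+\|\nabla\mathbf u\|_{L^2}\big)\|\nabla\mathbf w\|_{L^2},$$

which is $O(N^{5/2}E|\mathbf g|)$ by (5.2). Hence

$$N^{1/2}|\mathbf g|\lesssim E+N^{-3}\|Au\|_{(-2)},$$

and (5.1) follows. ∎

**5.2. Upwinding in each direction.** With choice (b), the dissipation in direction $k$ almost disappears where $v_k$ changes sign. We compensate by subdividing the aggregates in that direction.

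We say that $\mathbf v$ is *in general position* if it is $C^1$ near the closed unit cube and, at each point of that cube, the gradients of the components that vanish there are linearly independent. Closed streamlines and nondegenerate stagnation points are allowed. By Sard's theorem, any smooth flow is in general position after adding almost any constant vector. No-slip walls and components that vanish identically are excluded; such flows are covered here only with choice (a).

We use the following inequality, proved in Appendix A.

**Lemma 5.3.** *Let $B$ be a box of $r_1\times r_2\times r_3$ gridpoints, the $r_k$ being powers of two. Let $\pi_B$ be the orthogonal projector onto the trilinear functions on $B$. Then*

$$\|u-\pi_Bu\|_{\ell^2(B)}\lesssim|B|^{-1/2}\sum_{k:\,r_k>2}r_k^2\,\|\Delta_ku\|_{\ell^1(B)} .$$

**Theorem 5.4.** *Let $A$ be the matrix (2.1) with $\alpha_k=|v_k|+h$, where $\mathbf v$ is in general position. Then, for $0<\varepsilon\le\frac12$, system (1.1) is solved to relative accuracy $\varepsilon$ in the energy norm in $O(n\log^3n\,\log(1/\varepsilon))$ operations, setup included. The constant depends on $\Omega$ and $\mathbf v$, but not on $h$ or $\nu\ge0$.*

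*Proof.* We first record two consequences of general position. Near any point, the vanishing components can be completed to a system of $C^1$ coordinates. Hence, over the unit cube,

$$\int\prod_k|v_k|^{-2/3}\lesssim1,\qquad\int\prod_k(|v_k|+h)^{-1}\lesssim\log^3N. \tag{5.3}$$

Next, fix $k$ and cover the closed unit cube by finitely many boxes, on each of which either $|v_k|$ or some $|\partial_jv_k|$ is bounded below. Let $Q$ be a cube of $r^3$ gridpoints in the closed unit cube, and let $t\ge1$. Then $Q$ contains $O(tr^2)$ points with $|v_k|\le th$. Indeed, in a box of the second kind each grid line in direction $j$ contains $O(t)$ of them. In a box of the first kind there are none unless $t\gtrsim N$, and then the bound is trivial. Summing over dyadic $t$ gives

$$\frac1{|Q|}\sum_{x\in Q}\frac1{\alpha_k(x)}\lesssim\frac{N\log N}r . \tag{5.4}$$

*The coarse spaces.* For an aggregate $G$ of side $R$, set

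$$a_k(G)=\tfrac12\big(\sup_G|v_k|+R/N\big)\le1,$$

the supremum being taken over the solid cube. Let $r_k(G)$ be the largest power of two not exceeding $\max\{1,R\,a_k(G)^{1/3}\}$. Divide $G$ into boxes of size $r_1\times r_2\times r_3$. Let $\mathcal V(G)$ consist of the functions that are trilinear on each box, restricted to the unknowns.

The numbers $r_k$ do not decrease from a cube to its parent. So every box of a child lies in one box of the parent, as section 4 requires. Moreover, $d(G)\lesssim\prod_ka_k(G)^{-1/3}$. Since $2a_k(G)\ge|v_k|+h$ on $G$, (5.3) gives, on level $l$,

$$\sum_Gd(G)^2\lesssim8^{-l}N^3,\qquad\sum_Gd(G)^3\lesssim8^{-l}N^3\log^3N .$$

By Lemma 4.1, the setup costs $O(n\log^3n)$ and an outer step $O(mn\log n)$ operations.

*The approximation property.* Let $B$ be one of the boxes of $G$, and let $r_k>2$, so that $r_k\le R\,a_k(G)^{1/3}$. We claim that

$$\frac{r_k^4}{|B|}\sum_{x\in B}\frac1{\alpha_k(x)}\lesssim R^4\log N. \tag{5.5}$$

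The oscillation of $v_k$ on $G$ is at most $\Lambda R/N$, for a constant $\Lambda\ge1$. If $\sup_G|v_k|\ge2\Lambda R/N$, then $\alpha_k\gtrsim a_k(G)$ on $G$, and the left-hand side of (5.5) is $O(R^4)$.

Otherwise $a_k(G)\lesssim R/N$, so that $r_k\lesssim r_*$, where $r_*=R(R/N)^{1/3}$. All three sides of $B$ are $\gtrsim r_*$, because $a_j(G)\ge R/(2N)$. Thus $B$ is a union of cubes of side $\gtrsim r_*$. By (5.4), the left-hand side of (5.5) is $\lesssim r_*^3N\log N=R^4\log N$. This proves the claim.

Combine Lemma 5.3 with the Cauchy–Schwarz inequality and (5.5), sum over all boxes of level $l$, and use (2.2). This gives

$$\|(I-\Pi_l)u\|^2\lesssim16^l\log N\ u^TAu,\qquad1\le l\le L. \tag{5.6}$$

Finally, apply Lemma 5.3 to the zero extension of $u$ on $B=\{0,\dots,2N-1\}^3$. There $u$ vanishes on an octant, and the norm of a trilinear function on $B$ is bounded by a constant times its norm on that octant. Hence $\|u\|\lesssim\|u-\pi_Bu\|_{\ell^2(B)}$. The differences $\Delta_ku$ are supported in $\{0,\dots,N\}^3$. So (5.4) and (2.2) give

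$$\|u\|^2\lesssim N\sum_k\|\Delta_ku\|_{\ell^1}^2\lesssim N^4\log N\ u^TAu. \tag{5.7}$$

Inserting (5.6) and (5.7) in (3.6) yields $\kappa_S\lesssim\log^2N$. The result follows from Theorem 3.4(2) with $m=O(\log^2N)$. ∎

## 6. Conclusions

We have given a multilevel convergence analysis, in norm, for an aggregation-based cycle applied to arbitrary accretive matrices. In three dimensions it shows that boundedness, locality and stability in the norm of fourth-difference dissipation imply a nearly linear solution cost. Neither the M-matrix property nor first-order artificial viscosity is therefore needed for a cost bound that is uniform in the viscosity and allows recirculating flows. The same holds for a stabilized discretization of the Oseen equations at any Reynolds number.

The argument requires that the cycle index not exceed the coarsening ratio. It calls for index 8 with fourth differences in two dimensions, and for index 32 with sixth differences in three, so these cases remain open here. We also leave open the removal of the logarithm, the effect of rounding errors, and the practical efficiency of the cycle.

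## Appendix A

*Proof of Lemma 5.1.* Let $\Omega'$ be the scaled domain. Let $\{\chi_a\}$, $a\in\mathbb Z^3$, be a smooth partition of unity formed by the translates of one compactly supported function. For a tetrahedron $T$, let $\ell_T$ be the affine function that agrees with $u$ on $T$. For each $a$ such that the support of $\chi_a$ meets $\Omega'$, choose a tetrahedron $T_a$ meeting that support. Set $U=\sum_a\chi_a\ell_{T_a}$ on $\Omega'$.

Two points of a bounded Lipschitz domain are joined within it by a path of length at most a constant times their distance. Hence two tetrahedra at bounded distance are joined by a chain of boundedly many tetrahedra, consecutive ones sharing a face. Across a face $F$, the difference of the two affine functions vanishes on $F$ and has gradient $\pm[\nabla u]_F$. On $T$ we have $U-u=\sum_a\chi_a(\ell_{T_a}-\ell_T)$. Therefore

$$\sum_T\|U-u\|_{W^{2,\infty}(T)}^2\lesssim J(u),\qquad\text{and in particular}\quad|U|_{H^2(\Omega')}^2\lesssim J(u). \tag{A.1}$$

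Write $\|U\|_{2,N}^2=\sum_{j=0}^2N^{2j-4}|U|_{H^j(\Omega')}^2$. The Sobolev extension theorem for $\Omega$ (see [4]), rescaled, together with (A.1) gives

$$\|u\|_*^2\lesssim\|U\|_{2,N}^2+J(u). \tag{A.2}$$

Suppose that $u$ vanishes on the boundary. An affine function that vanishes on $\partial\Omega$ is zero. The corresponding Poincaré inequality on $\Omega$, rescaled, reads

$$\|U\|_{2,N}^2\lesssim|U|_{H^2(\Omega')}^2+N^{-3}\|U\|_{L^2(\partial\Omega')}^2 .$$

On the boundary $U=U-u$, so both terms are $\lesssim J(u)$ by (A.1). This proves the first statement.

For the second, construct $U$ from $p$. Choose the affine function $\ell$ so that $U-\ell$ vanishes at $z$ and its gradient has mean zero. The Poincaré inequality and the embedding $H^2(\Omega)\subset C(\overline\Omega)$ give $\|U-\ell\|_{2,N}\lesssim|U|_{H^2(\Omega')}$, uniformly in $z$. Now apply (A.2) to $p-\ell$, whose associated function is $U-\ell$. Finally, $|p(z)-\ell(z)|=|p(z)-U(z)|$ is bounded by (A.1). ∎

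*Proof of Lemma 5.3.* On $r$ consecutive points, the orthogonal projector $\pi$ onto affine functions has entries of modulus at most $4/r$. Its $\ell^1$ norm is therefore at most 4. It is the identity if $r\le2$. Otherwise, comparing $f$ with its affine interpolant at the first two points gives $\|f-\pi f\|_{\ell^1}\lesssim r^2\|\Delta f\|_{\ell^1}$.

On a box, $\pi_B=\pi_1\pi_2\pi_3$, and

$$I-\pi_B=(I-\pi_1)+\pi_1(I-\pi_2)+\pi_1\pi_2(I-\pi_3).$$

Hence

$$\|u-\pi_Bu\|_{\ell^1(B)}\lesssim E(B):=\sum_{k:\,r_k>2}r_k^2\|\Delta_ku\|_{\ell^1(B)} . \tag{A.3}$$

The bound on the entries also shows that $\|g\|_{\ell^2(B)}\le8|B|^{-1/2}\|g\|_{\ell^1(B)}$ for trilinear $g$.

Subdivide $B$ repeatedly, halving every side longer than one. The boxes $B'$ of generation $j$ satisfy $|B'|\ge8^{-j}|B|$ and $\sum_{B'}E(B')\le4^{-j}E(B)$. Let $u_j$ equal $\pi_{B'}u$ on each of them. Then $u_0=\pi_Bu$, and $u_j=u$ for large $j$.

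By (A.3), $\|u_{j+1}-u_j\|_{\ell^1(B)}\lesssim4^{-j}E(B)$. This difference is trilinear on each box of generation $j+1$, so

$$\|u_{j+1}-u_j\|_{\ell^2(B)}\lesssim(8^{-j}|B|)^{-1/2}\,4^{-j}E(B)=2^{-j/2}|B|^{-1/2}E(B).$$

Summing over $j$ completes the proof. ∎

## References

[1] J. H. Bramble, J. E. Pasciak, and J. Xu, *Parallel multilevel preconditioners*, Math. Comp., 55 (1990), pp. 1–22.

[2] A. Brandt and I. Yavneh, *Inadequacy of first-order upwind difference schemes for some recirculating flows*, J. Comput. Phys., 93 (1991), pp. 128–143.

[3] A. Brandt and I. Yavneh, *Accelerated multigrid convergence and high-Reynolds recirculating flows*, SIAM J. Sci. Comput., 14 (1993), pp. 607–626.

[4] S. C. Brenner and L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, 2008.

[5] E. Burman, M. A. Fernández, and P. Hansbo, *Continuous interior penalty finite element method for Oseen's equations*, SIAM J. Numer. Anal., 44 (2006), pp. 1248–1274.

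[6] E. Burman and P. Hansbo, *Edge stabilization for Galerkin approximations of convection-diffusion-reaction problems*, Comput. Methods Appl. Mech. Engrg., 193 (2004), pp. 1437–1453.

[7] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford, *Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations*, FOCS 2018; arXiv:1811.10722.

[8] R. R. Coifman and M. Maggioni, *Diffusion wavelets*, Appl. Comput. Harmon. Anal., 21 (2006), pp. 53–94.

[9] A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal., 10 (1973), pp. 345–363.

[10] G. Lan and Y. Ouyang, *Mirror-prox sliding methods for solving a class of monotone variational inequalities*, preprint, 2021.

[11] T. A. Manteuffel and B. S. Southworth, *Convergence in norm of nonsymmetric algebraic multigrid*, SIAM J. Sci. Comput., 41 (2019); arXiv:1806.04274.

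[12] R. D. C. Monteiro and B. F. Svaiter, *On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean*, SIAM J. Optim., 20 (2010), pp. 2755–2787.

[13] R. Nabben and L. Rooch, *Norm-based convergence bounds for nonsymmetric algebraic V-cycle multigrid methods*, arXiv:2604.21815, 2026.

[14] A. Nemirovski, *Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim., 15 (2004), pp. 229–251.

[15] Y. Notay, *Aggregation-based algebraic multigrid for convection-diffusion equations*, SIAM J. Sci. Comput., 34 (2012), pp. A2288–A2316.

[16] Y. Notay, *Analysis of two-grid methods: The nonnormal case*, Math. Comp., 89 (2020), pp. 807–827.

[17] M. A. Olshanskii and A. Reusken, *Convergence analysis of a multigrid method for a convection-dominated model problem*, SIAM J. Numer. Anal., 42 (2004), pp. 1261–1291.

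[18] C. W. Oosterlee, F. J. Gaspar, T. Washio, and R. Wienands, *Multigrid line smoothers for higher order upwind discretizations of convection-dominated problems*, J. Comput. Phys., 139 (1998), pp. 274–307.

[19] R. Peng and D. A. Spielman, *An efficient parallel solver for SDD linear systems*, STOC 2014.

[20] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., 7 (1999), pp. 323–345.

[21] E. Treister and I. Yavneh, *Square and stretch multigrid for stochastic matrix eigenproblems*, Numer. Linear Algebra Appl., 17 (2010), pp. 229–251.

[22] P. Vaněk, J. Mandel, and M. Brezina, *Algebraic multigrid by smoothed aggregation for second and fourth order elliptic problems*, Computing, 56 (1996), pp. 179–196.
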